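# Mean field Core Allocation when speedup functions change: unbounded loss for monotone oblivious rules, and an optimal product-form policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A malleable job can run on any number of cores, at a speed given by a concave speedup function. For jobs whose speedup function never changes, Li, Harchol-Balter and Berg proposed the policy GLAM. It needs no workload statistics, and it is mean field optimal provided that its fluid model has a global attractor. Real jobs, however, pass through phases with different speedup functions.

We show that phases defeat every policy of this kind. Consider any rule that, while jobs do not outnumber cores, looks only at current speedup functions and weights, uses all cores, gives each job at least one, and never enlarges an allocation because another job has arrived. GLAM, GREEDY, EQUI and proportional fairness are examples. For every such rule and every $C$, there is a Poisson workload with at most three phases per job on which the mean response time, in the mean field limit, exceeds $C$ times the optimum. The system load can be arbitrarily small.

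We also prove two positive results. First, GLAM is mean field optimal in its original model with no attractor assumption. With Poisson arrivals and equal sharing in overload, it remains optimal for Amdahl or power-law jobs whose parallelizability changes monotonically. Second, we give a policy, BEAM, whose only workload-dependent parameter is one price. Under Poisson arrivals, with cores allowed to idle or be time-shared, it has an explicit stationary law on any number $n$ of cores and is mean field optimal for any sequences of phases. Its gap is $O(n^{-1/2})$, and $O(1/n)$ when all optimal widths exceed one core.

## 1 Introduction

A cluster that serves training jobs or database queries must keep deciding how to divide its $n$ cores among the jobs present. The problem of *Core Allocation to Malleable jobs* (CAM) asks for the division that minimizes weighted mean response time.

### 1.1 Speedup functions that change

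A job on $k$ cores runs at speed $s(k)$, where $s$ is concave. In practice $s$ changes as the job runs. Training jobs tend to become more parallelizable [2, 3], and queries alternate between parallel and sequential stages [4]. The natural response is to reallocate cores according to the speedup functions that the jobs have now, as schedulers such as Pollux do [3]. We ask how well this can work.

### 1.2 A brief history

EQUI, which splits the cores equally, is optimal among size-blind policies for one speedup function, Poisson arrivals and exponential sizes [5]. For several speedup functions, Li, Harchol-Balter and Berg [1] studied the mean field regime, in which the arrival rate grows in proportion to $n$. Their policy FW-CAM is optimal there, but it must know the workload and it holds back more than $n^{3/4}$ cores. Their policy GLAM needs no workload statistics. They prove its optimality for phase-type sizes under a global attractor assumption, which they leave open.

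For jobs with phases, [2] solves the problem in which only the time-average number of cores is constrained. The paper [4] treats phases that are either sequential or perfectly parallel.

### 1.3 Our approaches and impacts

The fixed-point calculation behind GLAM does not depend on the order in which work is done. Its fixed point therefore stays optimal when jobs have phases, and one might expect the attractor assumption to be a formality. This is so for jobs with one phase, and it fails with three.

The failure is not specific to GLAM. To do well on single-phase workloads, a rule of this kind must give near-priority to highly parallel work. That priority can synchronize jobs with phases, so that they move in large batches and the cores are wasted between batches. Our remedy is to make the system reversible.

### 1.4 Our contributions

* **(Section 5)** GLAM is mean field optimal for single-phase jobs with renewal arrivals and finite-variance sizes. With Poisson arrivals and equal sharing in overload, it is also optimal for monotone phase sequences (Theorem 1).
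* **(Section 6)** Our main result is that every *oblivious rule* (Definition 1) has unbounded loss on workloads with at most three phases per job (Theorem 2). For Amdahl speedups and unit weights, three is the least number of phases for which this is true.
* **(Section 7)** Under Poisson arrivals, BEAM has an exact formula for mean response time at every $n$. Given the right price, it is mean field optimal for any sequences of phases (Theorem 3).

## 2 Prior Work

### 2.1 Index policies and oscillation

GLAM is an index policy in the tradition of Whittle. Weber and Weiss [6] showed that such policies are asymptotically optimal given a global attractor, and found a restless bandit on which optimality fails. Theorem 2 gives an unbounded loss for a whole class of policies. Hong et al. [7] obtain an $O(1/N)$ gap for finite weakly coupled MDPs under non-degeneracy and local stability assumptions. BEAM needs no local stability assumption.

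Oscillations caused by priorities are familiar from Kumar and Seidman [8]. Phase-locking of training jobs under a shared power cap is studied in [9]. Our comparison of the costs of entering and leaving an oscillation follows the idea of Freidlin and Wentzell [10].

### 2.2 Insensitive allocations

BEAM is a balanced allocation in the sense of Bonald and Proutière [11], and we use Zachary's form of the insensitivity theorem [12]. Integral representations of product forms go back to McKenna and Mitra [13]. The new step is a balance function that is feasible for concave per-job speedups and concentrates at prescribed widths.

## 3 Core Allocation to jobs with phases: Our Problem Setting

### 3.1 Job classes

**Types.** There are finitely many phase *types* $u$, each with a weight $c_u>0$ and a speedup function $s_u$. As in [1], $s_u$ is increasing and twice differentiable on $[1,\infty)$, with $s_u(1)=1$, $s_u'(1)<1$, $s_u''<0$ and $s_u(k)=o(k)$. Unlike [1], we let jobs time-share a core, so $s_u(k)=k$ for $k\le1$. The standard examples are the Amdahl speedups $k/(1+a(k-1))$ and the power laws $k^p$, with $a,p\in(0,1)$.

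**Classes.** There are finitely many job classes. A class specifies a finite sequence of types and, for each position, the law of a positive size with finite mean. All sizes are independent. A job performs its phases in order.

**Arrivals.** With $n$ cores, each class arrives as an independent stationary renewal process sped up by the factor $n$. The total arrival rate is $\lambda n$. Work of type $u$ arrives at rate $\rho_un>0$, and the system load is $\rho=\sum_u\rho_u<1$. The system starts empty.

### 3.2 Performance metrics

Let $N_u$ be the number of jobs in a phase of type $u$, and let $N=\sum_uN_u$. We call $N>n$ *overload*. Write $\langle X\rangle=t^{-1}\int_0^t\mathbf E X$. The cost of a policy is
$$J_n=\limsup_{t\to\infty}\frac1n\Big\langle\sum_uc_uN_u\Big\rangle .$$
By Little's law, $J_n/\lambda$ is the weighted mean response time. We always let $t\to\infty$ before $n\to\infty$.

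### 3.3 Oblivious rules

**Definition 1.** A policy is an *oblivious rule* if the following hold whenever $1\le N\le n$.

1. The allocation depends only on $n$ and on the current speedup functions and weights of the jobs. Jobs of the same type get the same allocation.
2. All $n$ cores are allocated, and every job gets at least one.
3. The rule is monotone: adding a job never increases the allocation of another.

In overload, the policy may use any nonanticipating allocation of all $n$ cores with at most one per job. It may look at job sizes there.

Suppose a policy maximizes $\sum_jU_j(k_j)$ subject to $k_j\ge1$ and $\sum_jk_j=n$, where $U_j$ is strictly concave and determined by the job's type. It satisfies conditions 1–3, because adding a job raises the Lagrange multiplier. This covers EQUI ($U=\log k$), GREEDY ($U=s$), proportional fairness ($U=\log s$) and GLAM, defined below.

## 4 Preliminaries: the relaxed problem and insensitivity

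The function $f_u=s_u'/(s_u-ks_u')$ decreases strictly to $0$ [1]. For a price $\ell>0$, the width that minimizes $(c_u+\ell k)/s_u(k)$ is
$$g_u(\ell)=\begin{cases}f_u^{-1}(\ell/c_u),&\ell<c_uf_u(1),\\ 1,&\text{otherwise.}\end{cases}$$
At this width, a unit of work takes time $\tau_u(\ell)=1/s_u(g_u(\ell))$ and core-time $q_u(\ell)=g_u(\ell)\tau_u(\ell)$. The function $q_u$ decreases continuously from $\infty$ to $1$, and strictly where $g_u>1$. So there is a unique $\ell^*$ with $\sum_u\rho_uq_u(\ell^*)=1$. Put
$$R=\sum_uc_u\rho_u\tau_u(\ell^*).$$
Call a type *flexible* if $g_u(\ell^*)>1$. Since $\rho<1$, some type is flexible.

**Lemma 1 ([1, Theorem 1], [2, Theorem 4.5]).** *$R$ is the minimum of $\sum_uc_u\rho_u/s_u(k_u)$ over widths satisfying $\sum_u\rho_uk_u/s_u(k_u)\le1$. Every policy has $J_n\ge R$.*

Both statements follow by averaging the inequality $c_u+\ell^*k\ge(c_u\tau_u(\ell^*)+\ell^*q_u(\ell^*))\,s_u(k)$, which holds for all $k\ge0$. A policy is *mean field optimal* if $J_n\to R$.

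**GLAM** [1] gives each type-$u$ job $g_u(\hat\ell)$ cores, where $\hat\ell$ is the least price with $\sum_uN_ug_u(\hat\ell)\le n$. We set $\hat\ell=0$ when the system is empty and $\hat\ell=\infty$ in overload. In overload, [1] serves the $n$ jobs with the largest ratio of weight to remaining size. We allow any overload rule from Definition 1.

Write $\mathbf N=(N_u)$, and let $e_u$ be the $u$th unit vector.

**Lemma 2 ([12, Theorem 2 and Example 1]).** *Let arrivals be Poisson, and let each type-$u$ job run at speed $\Phi(\mathbf N-e_u)/\Phi(\mathbf N)$ for a positive function $\Phi$. If*
$$\Phi(\mathbf N)\prod_u\frac{(n\rho_u)^{N_u}}{N_u!}$$
*is summable, then the stationary law of $\mathbf N$ is proportional to it.*

To obtain this form from [12], use one node for each position in each class, and divide $\Phi$ by the factorials of the node populations. The system regenerates when it empties, so time averages converge to stationary means.

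## 5 When GLAM is mean field optimal

### 5.1 Intuition

If the price stays above $\ell$, jobs cannot run too fast, so many of them are present. When $\ell<\ell^*$, they push the price higher still. Hence the price is almost never much below $\ell^*$. It cannot then spend much time above $\ell^*$, since there would be too little work to keep all cores busy.

**Definition 2.** A class with types $u_1,u_2,\dots$ is *narrowing* if $g_{u_j}(\ell)$ is nonincreasing in $j$ for every $\ell$. It is *widening* if $\tau_{u_j}(\ell')/\tau_{u_j}(\ell)$ is nondecreasing in $j$ for all $\ell<\ell'$.

We treat two cases.

* **Case (i).** Each job has one phase, sizes have finite variance, and the overload rule is arbitrary.
* **Case (ii).** Arrivals are Poisson, each class is narrowing or widening, and cores are shared equally in overload.

In Case (ii), overload is negligible. Compare GLAM with a stationary system that has the same arrivals and runs each of its $N'$ jobs at speed $\min(1,n/N')$. By induction over events, no job is further behind under GLAM, so $N\le N'$. By Lemma 2, $N'$ has the M/M/$n$ law. Thus $\mathbf P(N'\ge n)$ is exponentially small and $\mathbf E(N'-n)^+\to0$. Since Poisson arrivals see time averages, a time window of fixed length contains no overload with probability tending to $1$.

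### 5.2 Lower bounds on the price

Say that a property holds *steadily* if, for every $H$, there is a $t_0$ such that the property holds throughout $[t-H,t]$ with probability tending to $1$ as $n\to\infty$, uniformly in $t\ge t_0$. Call $\ell$ a *floor* if $\hat\ell\ge\ell$ holds steadily.

**Lemma 3.** *In both cases, every $\ell<\ell^*$ is a floor.*

*Proof.* **Step 1: some positive price is a floor.** Choose $x_0>0$ such that jobs of total size at least $x_0$ arrive at a rate $\lambda_0n>0$. Since $s_u(k)=o(k)$, there is a $\zeta>0$ such that the total work rate is at most $\lambda_0x_0n/8$ whenever $N\le\zeta n$. When $N>\zeta n$, the price is bounded away from $0$, so all speeds are at most some $S$. Let $h=x_0/(2S)$.

Steadily, at least $3\lambda_0hn/4$ such jobs arrived in the last $h$ time units. Each of them that has finished received at least $x_0/2$ work while $N\le\zeta n$. So at most $\lambda_0hn/4$ have finished. Hence $N\ge\lambda_0hn/2$ steadily, which bounds the price away from $0$.

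**Step 2: a floor forces demand.** Let $\ell$ be a floor, and fix $\ell'>0$ and $\epsilon>0$. We claim that, steadily,
$$\frac1n\sum_uN_ug_u(\ell')\ge\sum_u\rho_u\tau_u(\ell)g_u(\ell')-\epsilon.\tag{1}$$
We argue class by class, and count only jobs whose total size is below a large constant.

Consider a narrowing class, which includes any single-phase class. Give each job a shadow that arrives with it and runs at speed $1/\tau_u(\ell)$ in type $u$. While $\hat\ell\ge\ell$, the job is never ahead of its shadow. So it demands at least as many cores at price $\ell'$. The law of large numbers for the shadows gives the class's part of (1).

Now consider a widening class. We may assume that there is no overload, so all speeds lie between $1$ and a constant. Put $\psi_j(t)=\tau_{u_j}(\ell)/\tau_{u_j}(\hat\ell(t))$, so that $1\ge\psi_1\ge\psi_2\ge\cdots$.

Fix a size vector $x$ and a position $l$. For $j\le l$, let $I_j$ be the interval of times at which a job with sizes $x$ must enter phase $j$ to be in phase $l$ now. Then $\int_{I_l}\psi_l=x_l\tau_{u_l}(\ell)$. Passage through phase $j$ maps $I_j$ onto $I_{j+1}$ and preserves the measure $\psi_j\,dt$. Therefore
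$$\int_{I_j}\psi_j=\int_{I_{j+1}}\psi_j\ge\int_{I_{j+1}}\psi_{j+1},\qquad\text{and so}\qquad|I_1|\ge x_l\tau_{u_l}(\ell).$$
By the bounds on speeds, the endpoints of $I_1$ are Lipschitz in $x$ with a deterministic constant. Divide the size vectors into finitely many small cubes. On each cube, the intervals $I_1$ contain a common interval that is only slightly shorter. The law of large numbers for arrivals from a cube holds uniformly over all subintervals of a bounded window. This gives the required lower bound on the population of each phase, and proves (1).

**Step 3.** Suppose that the supremum $\bar\ell$ of the floors is below $\ell^*$. Then $\sum_u\rho_u\tau_u(\bar\ell)g_u(\bar\ell)>1$. By continuity, the right side of (1) exceeds $1$ for some $\ell<\bar\ell<\ell'$ and some $\epsilon$. So $\ell'$ is a floor, a contradiction. ∎

### 5.3 The mean field optimality of GLAM

**Theorem 1.** *In Cases (i) and (ii), GLAM is mean field optimal.*

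*Proof.* Let $y_u(B)$ be the time-average rate, per core, at which type-$u$ work is done while $\hat\ell\in B$. The total mass of $y_u$ is at most $\rho_u$. All cores are in use when $\hat\ell>0$. So for $\ell<\ell^*<\ell'$, Lemma 3 gives
$$1-o(1)\le\sum_u\int_{[\ell,\infty]}q_u\,dy_u\le\sum_u\rho_uq_u(\ell)-\sum_u\big(q_u(\ell)-q_u(\ell')\big)\,y_u([\ell',\infty]).$$
Letting $\ell\uparrow\ell^*$ shows that $y_u([\ell',\infty])=o(1)$ for every flexible type. For the other types, $\tau_u\le1=\tau_u(\ell^*)$. Also,
$$\frac1n\Big\langle\sum_uc_uN_u\Big\rangle\le\sum_uc_u\int\tau_u\,dy_u+\frac{\max_uc_u}{n}\,\langle(N-n)^+\rangle .$$
Letting $\ell'\downarrow\ell^*$ bounds the first term by $R+o(1)$. In Case (ii), we have already seen that the second term vanishes.

In Case (i), let $\vartheta$ be the fraction of time in overload, and let $\rho^\circ$ be the load of the inflexible types. By the shadow argument with $\ell\uparrow\ell^*$, at least $(\rho^\circ-o(1))n$ jobs of these types are present with high probability. Outside overload, each runs at speed at least $1$. In overload, work is done at rate $n$, and the flexible part of it is negligible. Hence
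$$\rho^\circ\ge(1-\vartheta)\rho^\circ+\vartheta-o(1),$$
so $\vartheta=o(1)$. Lemma 7 in Appendix A now gives $\langle(N-n)^+\rangle=o(n)$. ∎

**Corollary 1.** *Let arrivals be Poisson, with equal sharing in overload. Suppose that within each class the weight is constant and the speedups are either all Amdahl or all power laws, with a parameter that is monotone along the job. Then GLAM is mean field optimal. The monotonicity is automatic for classes with at most two phases.*

*Proof.* For Amdahl speedups, $g=\max\{1,\sqrt{c(1-a)/(a\ell)}\}$. The derivative $d\log\tau/d\log\ell$ equals $\frac12\big(1+\sqrt{ac/((1-a)\ell)}\big)^{-1}$ where $g>1$, and $0$ elsewhere. Both quantities are nonincreasing in $a$.

For power laws, $g=\max\{1,cp/((1-p)\ell)\}$. The derivative equals $p$ where $g>1$, and $0$ elsewhere. Both are nondecreasing in $p$. So every class is narrowing or widening. ∎

## 6 Every oblivious rule has unbounded loss

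### 6.1 Intuition

Let each job have a short parallel phase 1, a nearly sequential phase 2 of length $1$, and a highly parallel phase 3 that needs a fraction $r$ of the cluster on average. The optimal response time is about $1$.

If phase 3 has priority, phase 1 acts as a gate that is shut while phase-3 work is present. Suppose the gate stays shut for time $b$. The waiting jobs then pass it together, spend one time unit in phase 2, and shut it again for a time of about $r(b+1)$. So $b$ grows towards $r/(1-r)$.

We show that a rule which does well on single-phase workloads must build this gate (Lemma 4). We then show that the oscillation is much harder to leave than to enter (Lemma 5).

### 6.2 Three types

All weights are $1$. In this section, each class arrives as a Poisson process of rate $\Lambda=\lambda n$, where $\lambda$ is a small constant. A set of $m\Lambda$ jobs has *mass* $m$. Let $m_u$ be the mass in type $u$, and let $m=m_1+m_2+m_3$. We write an allocation as $k=\kappa/\lambda$, so that type $u$ holds the *share* $m_u\kappa_u$ of the cores. The *relaxed mass* of a workload is $R/\lambda$.

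Types 1 and 2 are Amdahl, with $a_1=\alpha\lambda$ and $a_2=1-\lambda$, where $\alpha\ge1$ is chosen below. A phase of size $t/a_u$ lasts at least $t$ under any policy. In the relaxed problem, a stream of such phases at width $\kappa/\lambda\ge1$ has
$$\text{mass}\le t\Big(1+\frac{\lambda}{a_u\kappa}\Big),\qquad\text{share}\le\frac{\lambda t}{a_u}+t\kappa.\tag{2}$$

Type 3 has two versions. In the first, $\omega=1$ and $s_3$ is Amdahl with $a=\lambda^2$. In the second, $\omega\in(0,1)$ is arbitrary and $s_3(k)=k^p$, where $\lambda^{1-p}=\omega$. In both versions, $\tilde s(\kappa)=\lambda s_3(\kappa/\lambda)/\omega$ satisfies
$$\tilde s(\kappa)\le\kappa+e_\lambda,\qquad e_\lambda\to0,\qquad\tilde s(\kappa)/\kappa\to1\ \text{ locally uniformly on }(0,\infty)\tag{3}$$
as $\lambda\to0$. For the power law, this follows from $\kappa^p\le\kappa+1-p$. By (3), the relaxed problem can serve a stream of type-3 phases of size $x\omega/\lambda$ with mass $o_\lambda(1)$ and share $x+o_\lambda(1)$.

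Measure type-3 work in units of $\omega n$, and let $v$ be the rate at which it is done. Then $v$ is at most the share of type 3 plus $e_\lambda m$. Outside overload, $v=m_3\tilde s(\kappa_3)$.

Consider an oblivious rule outside overload. Each $\kappa_u$ is nonincreasing in every population. Since the shares sum to $1$, the share of type 3 is nondecreasing in $N_3$. Concavity of $\tilde s$ then gives:
$$v\text{ is nondecreasing in }N_3\text{ and nonincreasing in }N_1\text{ and }N_2.\tag{4}$$

Call a workload *admissible* if it uses only these types, for some $\alpha$ and $\lambda$, and has Poisson arrivals, bounded sizes and load at most $2\omega$.

### 6.3 A good rule must build a gate

**Lemma 4.** *Let $C\ge1$. Suppose that an oblivious rule has $\limsup_nJ_n\le CR$ on every admissible single-phase workload. For every $M\ge1$ there are $\alpha\ge1$ and $\xi>0$ with the following property. For every $\epsilon\in(0,1/5)$, all small $\lambda$, and then all large $n$, every state with $m\le M$ satisfies:*

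* *(G1) $v\le1+\epsilon$. If $m_3\ge\epsilon$, then $v\ge1-\epsilon$ and type 1 has share at most $\epsilon$.*
* *(G2) If $v\le1/2$, then each type-1 job runs at speed at least $\xi/a_1$.*

*Proof.* Here $\mathbf P$ and $\mathbf E$ refer to a uniformly random time in a long horizon. In the workloads below, unfinished work has a bounded time average and falls at rate at most $n$. Its mean is therefore sublinear in time, so each type is served at its arrival rate on average.

**Proof of (G1).** The bound $v\le1+\epsilon$ follows from (3). Put $\kappa_0=\epsilon/(4M)$. We claim that $\kappa_1,\kappa_2\le\kappa_0$ in the state with $\lfloor\epsilon\Lambda\rfloor$ jobs of each type.

Suppose instead that $\kappa_u>\kappa_0$ there, for some $u\in\{1,2\}$. Define the *waste* of type $u$ as its share minus its work rate per core. Waste is never negative. Per unit mass it equals $\kappa_u-\lambda s_u(\kappa_u/\lambda)$. This increases with $\kappa_u$ and with $a_u\ge\lambda$, and for small $\lambda$ it is at least $w=\kappa_0^2/3$ when $\kappa_u\ge\kappa_0$.

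Choose $t\le\omega/2$ with $t(1+16/w)\le\epsilon/(4C)$, and put $\sigma=wt/8$. Use two single-phase classes:

* type-$u$ jobs of size $t/a_u$, whose load is $\rho_u\le t$;
* type-3 jobs with $x=1-\sigma-\rho_u$.

By (2) with $\kappa=w/16$, the relaxed mass is at most $\epsilon/(3C)$ for small $\lambda$. So $\mathbf Em\le\epsilon/2$ for large $n$.

Since $\mathbf Ev=x$, type 3 has mean share at least $x-o_\lambda(1)$. The mean waste of type $u$ is therefore at most $\sigma+o_\lambda(1)$. On the other hand, $m\le\epsilon$ with probability at least $1/2$, and then $\kappa_u>\kappa_0$ by monotonicity. Also $m_u\ge t/2$ with high probability, because type-$u$ jobs stay for time at least $t$. So the mean waste is at least $wt/4-o_n(1)=2\sigma-o_n(1)$. This contradiction proves the claim.

Now take a state with $m\le M$ and $m_3\ge\epsilon$. Raise $N_1$ and $N_2$ to $\lfloor M\Lambda\rfloor$. By the claim and monotonicity, types 1 and 2 then have total share at most $\epsilon/2$. Lowering $N_1$ and $N_2$ again can only help type 3. So in the original state, type 3 has share at least $1-\epsilon/2$, and $\kappa_3\in[1/(2M),1/\epsilon]$. Now (3) gives $v\ge1-\epsilon$.

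**Proof of (G2).** Put
$$\sigma=\min\Big\{\omega,\frac1{240C}\Big\},\qquad\alpha=\frac{16M}{\sigma},\qquad\xi=\frac1{40C},\qquad H=40CM.$$
Suppose a state $z$ violates (G2). Use three single-phase classes: type 1 of size $2M/a_1$, type 2 of size $2M/a_2$, and type 3 with $x=1-\sigma$. Running type 1 at $\kappa=1/\alpha$ and type 2 on one core shows that the relaxed mass is at most $8M$. So $\mathbf Em\le9CM$ for large $n$.

From $\mathbf Ev=1-\sigma$ and $v\le1+e_\lambda m$, we get $\mathbf P(v\le1/2)\le2\sigma+o_\lambda(1)$. Moreover $\mathbf P(N>n)\le\lambda\mathbf Em=o_\lambda(1)$, and $m_1,m_2\ge M$ with high probability.

Let $F$ be the event that some type-1 job runs at speed at least $\xi/a_1$. Suppose that $F$ holds, $N\le n$ and $m_1,m_2\ge M$. By monotonicity there are fewer type-3 jobs than in $z$, so $v\le1/2$ by (4). Hence $\mathbf P(F)\le3\sigma$.

By Markov's inequality, with probability at least $1-3\sigma H/M\ge1/2$, the event $F$ held for less than $M$ of the last $H$ time units. In that window each type-1 job then received less than $(M+\xi H)/a_1=2M/a_1$ work. So all type-1 jobs that arrived in the window are still present. This gives $\mathbf Em\ge H/2-o_n(1)>9CM$, a contradiction. ∎

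### 6.4 The oscillation is hard to leave

Fix a rule as in Lemma 4 and a number $K\ge1$. Put $\eta=1/100$, $\gamma=1/96$ and $y_0=2K+20$. Let $A(t)$ be the mass that arrives in $(0,t]$. Choose the remaining constants in the following order.

1. Choose $L\ge1$ such that, for large $\Lambda$, the following *seed event* has probability at least $e^{-(L-1)\Lambda}$: there is no arrival for time $4K+2$, and then there are exactly $\lceil3y_0\Lambda\rceil$ arrivals within time $\eta$. The constant $L$ depends only on $K$.
2. Choose $\delta\le1/24$ with $(26\delta y_0)^\gamma\le e^{-2L}$, and put $r=1-\delta$.
3. Choose $Y\ge\max\{4y_0,8/\delta\}$ so large that
$$E_1=\{A(t)\le t+\delta Y/4\text{ for all }t\le3Y\}$$
fails with probability at most $e^{-2L\Lambda}$. Put $M=10Y$, and take $\alpha$ and $\xi$ from Lemma 4.
4. Choose $\beta\le\min(\delta,\omega)/4$, and then $\epsilon\le\min(\delta/3,\eta/2)$, so small that Poisson variables with means $3Y\Lambda e^{-\xi\eta/\beta}$ and $3Y\Lambda\epsilon\alpha/\beta$ each exceed $\eta\Lambda/4$ with probability at most $e^{-2L\Lambda}$.
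5. Take $\lambda$ small and then $n$ large.

The workload has one class. Its phases have types $1,2,3$ and sizes
$$\frac{\min(\beta\mathcal E,\xi\eta)}{a_1},\qquad1,\qquad\frac{r\omega}{\lambda},\tag{5}$$
where $\mathcal E$ is exponential with mean $1$. This workload is admissible. Running type 1 at $\kappa=1/\alpha$ and type 2 on one core shows that its relaxed mass is at most $2$. Outside overload, phase 2 lasts between $1-\eta$ and $1$.

Let $W$ be the remaining work of the jobs in phase 3. Let $V=W+r(m_1+m_2)$ be the remaining type-3 work of all jobs present. Then $V\le m$, $W\le m_3$, and
$$V(t)=V(0)+rA(t)-\int_0^tv.\tag{6}$$
A job in phase 2 is *old* if it entered that phase more than $\eta$ ago. A time is *clean* if
$$y_0\le V\le Y,\qquad m_3\le5Y,\qquad W+(\text{mass of old jobs})\le\eta.$$

Start a *cycle* at a clean time, which we call $0$. Let $T$ be the first time after $1+3\eta$ with $W\le\epsilon$. The cycle ends at $\min(T,3Y)$. It *succeeds* if $T\le3Y$, the time $T$ is clean, and $m>K$ throughout. Put
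$$\varphi(y)=\min\{1,(y_0/y)^{\gamma\Lambda}\}.$$
Let $\varphi_+=\varphi(V(T))$ if the cycle succeeds, and $\varphi_+=1$ otherwise.

**Lemma 5.** *Given the past at a clean time with $V=y$, we have $\mathbf E\varphi_+\le\varphi(y)+e^{-L\Lambda}$.*

*Proof.* **Good events.** On $E_1$ we have $m\le5Y+Y/r+A(3Y)\le M$ up to time $3Y$, so Lemma 4 applies.

Say that a job arriving after time $0$ *leaks* if it finishes phase 1 while type 1 has share at most $\epsilon$, before time $3Y$ and before $m$ first exceeds $M$. Let $E_2$ be the event that the leaking jobs have mass at most $\eta/2$.

Jobs whose first size equals the cap in (5) arrive at rate $\Lambda e^{-\xi\eta/\beta}$. Below the cap, the hazard rate per unit of work is $a_1/\beta$, and the rule does not see sizes. So the other leaks occur at rate at most $\epsilon na_1/\beta=\Lambda\epsilon\alpha/\beta$. By choice 4, $\mathbf P(E_2^c)\le2e^{-2L\Lambda}$.

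Let $Z=\sup_{t\le3y}(t-A(t))$. The exponential maximal inequality for a Poisson process gives
$$\mathbf P(Z\ge z)\le e^{-\Lambda z^2/(6y)}.\tag{7}$$
Let $E_3=\{A(2)\le y,\ Z\le y/4\}$. By (7) and a Chernoff bound, $\mathbf P(E_3^c)\le2e^{-\gamma\Lambda y}$, which is at most $\varphi(y)/2$ for large $n$. Assume $E_1$, $E_2$ and $E_3$ from now on.

**The gate opens.** Only old jobs can enter phase 3 before time $1-2\eta$. Therefore
$$\int_0^{1-2\eta}v\le\eta.\tag{8}$$
So $v\le1/2$ for at least $\eta$ time units in $[0,3\eta]$. By (G2) and the cap in (5), every job present at time $0$ has left phase 1 by time $3\eta$. By (G1), $m_3<\epsilon$ at some time in $[0,3\eta]$.

**The gate shuts.** By time $t_1=1+3\eta$, all those jobs have entered phase 3. At most $7\eta$ type-3 work has been done by then, so $W(t_1)\ge y-7\eta$.

From $t_1$ to the end of the cycle we have $m_3\ge\epsilon$. Thus $|v-1|\le\epsilon$, and only leaking jobs leave phase 1. The type-3 work available in this period is at most $y+A(2)+\eta/2\le2y+\eta$. It follows that
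$$t_1+3y/4\le T\le3y.$$
At time $T$, only leaked jobs are in phase 2, so $W+m_2\le\eta$. Also $m_3(T)\le\epsilon+Y/r+A(3Y)\le5Y$.

**The change in $V$.** By (6),
$$V(T)\le y+rT+\delta Y/4-(1-\epsilon)(T-2)\le(1-\delta/2)y+\delta Y/2\le Y.$$
For $t\le T$, it also gives
$$V(t)\ge y-Z-6\delta y\ge y/2>K.$$
So the cycle succeeds unless $V(T)<y_0$, and in either case $\varphi_+=\varphi(V(T))$.

If $y>1/(13\delta)$, then $V(T)\ge1/(26\delta)$. Hence $\varphi_+\le e^{-2L\Lambda}$ by choice 2.

If $y\le1/(13\delta)$, we use the capacity lost in (8):
$$V(T)\ge y-Z-6\delta y+1-3\eta\ge y+\tfrac12-Z.$$
Since $Z\le y/4$, this gives $\log(V(T)/y)\ge(\frac14-2Z)/y$. Using $2\gamma Z\le Z^2/12+12\gamma^2$, we obtain
$$\varphi_+\le\varphi(y)\exp\Big(\frac{\Lambda Z^2}{12y}-\frac{\gamma\Lambda}{8y}\Big).$$
By (7), $\mathbf E\,e^{\Lambda Z^2/(12y)}\le2$. So for large $n$, the right side has mean at most $\varphi(y)/2$.

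Adding the probabilities of the bad events gives $\mathbf E\varphi_+\le\varphi(y)+4e^{-2L\Lambda}$, which proves the lemma for large $n$. ∎

### 6.5 The main theorem

**Theorem 2.** *For every oblivious rule and every $C\ge1$, there is a workload with Poisson arrivals, unit weights, bounded sizes, at most three types and at most three phases per job, such that*
$$\limsup_{n\to\infty}J_n>CR.$$
*All its speedups can be taken to be Amdahl. If one power law is allowed, its system load can be made arbitrarily small. For GLAM, one class suffices and the bound holds for the lower limit.*

*Proof.* Fix a version of type 3, with $\omega$ small if a small load is wanted. If the hypothesis of Lemma 4 fails, we are done. Otherwise use the workload (5) with $K=2C+2$. For GLAM the hypothesis holds, by Case (i) of Theorem 1.

Whenever $m\le K$ and no attempt is in progress, start an *attempt*. If the seed event does not occur, the attempt ends after time $4K+2+\eta$.

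Suppose the seed event occurs. The jobs present at the start carry at most $K$ type-3 work, so $v>1/2$ for at most $2K$ time units of the quiet period. By (G2), phase 1 is empty after time $2K+1$, and then phase 2 is empty after time $2K+2$. By (G1), $W\le\epsilon$ after time $4K+2$. The seed event therefore ends at a clean time with $2y_0\le V\le4y_0$.

The attempt then runs cycles until one fails. Let $B=\lfloor e^{L\Lambda}/4\rfloor$. Iterating Lemma 5, the probability of a failure within $B$ cycles is at most
$$2^{-\gamma\Lambda}+Be^{-L\Lambda}\le1/2.$$
Each cycle lasts at least $1$. So, given the past, each attempt lasts at least $B$ with probability at least $\frac12e^{-(L-1)\Lambda}$.

An attempt contains at most $4K+3+3Y$ time with $m\le K$, and there is no such time between attempts. By the strong law for martingales, the long-run fraction of time with $m\le K$ is almost surely at most
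$$\frac{2(4K+3+3Y)\,e^{(L-1)\Lambda}}{B}=O(e^{-\Lambda}).$$
The mean mass is therefore at least $K-o(1)$, while the relaxed mass is at most $2$. Hence $\liminf_nJ_n/R\ge C+1$. ∎

## 7 A mean field optimal policy for any phases: BEAM

### 7.1 Intuition behind BEAM

The oscillation arises because phase 3 slows phase 1 far more than phase 1 slows phase 3. BEAM (Balanced Elastic Allocation for Malleable jobs) removes such asymmetries. It starts from the widths $g_u(\ell)$. As congestion rises, it lowers the logarithm of each job's speed at a rate proportional to that job's width. Averaging over the congestion level makes the symmetry exact for finite $n$.

### 7.2 Defining BEAM

For $\tau>1/\sup s_u$, let $h_u(\tau)=\tau s_u^{-1}(1/\tau)$. This is the core-time per unit of work at speed $1/\tau$. It is convex and nonincreasing, and it equals $1$ for $\tau\ge1$.

**Definition 3 (BEAM with price $\ell$).** Let $w_u$ solve
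$$w_u'=h_u(w_u),\qquad w_u(0)=\tau_u(\ell).$$
Fix $b>0$ such that all these solutions exist on $[-b,\infty)$. Put
$$\Phi(\mathbf N)=\int_{-b}^\infty e^{-n\theta}\prod_uw_u(\theta)^{N_u}\,d\theta.$$
BEAM runs each type-$u$ job at speed $\Phi(\mathbf N-e_u)/\Phi(\mathbf N)$ and leaves any remaining cores idle.

Each $w_u$ is positive, increasing and concave, and eventually has slope $1$. So the integral is finite. Given the speedup functions and weights, BEAM depends on the workload only through $\ell$. It uses neither job sizes nor future phases.

**Lemma 6.** *BEAM never needs more than $n$ cores.*

*Proof.* Let $I(\theta)$ be the integrand, and let $\mu$ have density $I/\Phi(\mathbf N)$. A type-$u$ job runs at speed $\int(1/w_u)\,d\mu$. Since $s_u^{-1}$ is convex, it needs at most
$$\int s_u^{-1}(1/w_u)\,d\mu=\int\frac{w_u'}{w_u}\,d\mu$$
cores. Summing over jobs and subtracting $n$ gives
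$$\int\frac{I'}{I}\,d\mu=-\frac{I(-b)}{\Phi(\mathbf N)}\le0.\qquad∎$$

### 7.3 The mean field optimality of BEAM

Let $G(\theta)=\sum_u\rho_uw_u(\theta)-\theta$. Let $\Theta$ have density proportional to $e^{nG}$ on $[-b,\infty)$.

**Theorem 3.** *Let arrivals be Poisson.*

*(a) For every $n$ and every price $\ell$, BEAM is stable. Its stationary law is a mixture: given $\Theta$, the $N_u$ are independent Poisson variables with means $n\rho_uw_u(\Theta)$. In particular,*
$$J_n=\sum_uc_u\rho_u\,\mathbf Ew_u(\Theta),$$
*whatever the order of the phases and the shapes of their size distributions.*

*(b) If $\ell=\ell^*$, then $J_n=R+O(n^{-1/2})$.*

*(c) If $\ell=\ell^*$ and every type is flexible, then*
$$n(J_n-R)\to\frac{\sum_u\rho_uq_uc_u^2\chi_u}{2\sum_u\rho_uq_uc_u},\qquad\chi_u=\frac{k\,s_u^2\,|s_u''|}{s_u'\,(s_u-ks_u')^2},$$
*where $q_u=q_u(\ell^*)$ and $\chi_u$ is evaluated at $k=g_u(\ell^*)$.*

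*Proof.* (a) Insert the integral defining $\Phi$ into Lemma 2 and sum over $\mathbf N$. The total is $\int e^{nG}$, which is finite because $G'\to\rho-1<0$. The same calculation gives the mixture.

(b) The function $G$ is concave, and $G'=\sum_u\rho_uh_u(w_u)-1$ is Lipschitz with $G'(0)=0$. The point $\tau_u^*=\tau_u(\ell^*)$ minimizes
$$F_u(\tau)=c_u\tau+\ell^*h_u(\tau).$$
So $h_u'(\tau_u^*)=-c_u/\ell^*<0$ for each flexible type. Since some type is flexible, there are positive constants $D_1,D_2$ with
$$-D_1\theta^2\le G(\theta)-G(0)\le-D_2\min(\theta^2,|\theta|).\tag{9}$$
Hence $\mathbf E|\Theta|=O(n^{-1/2})$. By concavity, $w_u(\theta)\le\tau_u^*+q_u\theta$. Together with Lemma 1, this proves (b).

(c) We have
$$J_n-R=\sum_u\rho_u\mathbf E\big[F_u(w_u(\Theta))-F_u(\tau_u^*)\big]-\ell^*\,\mathbf EG'(\Theta).$$
Here $\mathbf EG'(\Theta)=-e^{nG(-b)}/(n\int e^{nG})$, which is exponentially small by (9). As a function of $\theta$, the bracket is $O(\theta^2)$ everywhere. Near $0$ it equals $\frac12\ell^*h_u''(\tau_u^*)q_u^2\theta^2+o(\theta^2)$.

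Also $-G''(0)=\sum_u\rho_uq_uc_u/\ell^*$. Laplace's method, with domination from (9), gives the limit
$$\frac{(\ell^*)^2\sum_u\rho_uq_u^2h_u''(\tau_u^*)}{2\sum_u\rho_uq_uc_u}.$$
Substituting $h_u''=|s_u''|\,s_u^3/(s_u')^3$, $q_u=k/s_u$ and $\ell^*=c_uf_u(k)$ gives the stated form. ∎

For a power law, $\chi=1/(1-p)$. So if all types are flexible power laws with unit weights and exponents at most $p$, the mean number of jobs under BEAM exceeds the lower bound $nR$ by at most $1/(2(1-p))+o(1)$, however many phases the jobs have.

## 8 Conclusion

GLAM's attractor assumption is unnecessary in its original model. For Amdahl jobs with Poisson arrivals and equal sharing in overload, its optimality survives a second phase. With a third phase, no oblivious rule is within any constant factor of optimal on all workloads. Yet the optimum remains attainable: under Poisson arrivals, BEAM reaches it given one price.

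Theorem 2 is an existence result, and its constants are extreme. It does not cover rules that idle cores, are not monotone, or use job sizes or history outside overload. Theorem 3 requires Poisson arrivals, and we do not claim that its $1/n$ constant is the best possible.

## Appendix A: Rare overload has negligible cost

**Lemma 7.** *In Case (i), if the fraction of time in overload is $o(1)$, then $\langle(N-n)^+\rangle=o(n)$.*

*Proof.* We use two standard facts about a stable GI/GI/1 queue whose sizes have finite variance: its stationary waiting time and its stationary workload have finite means [14, Chapter X].

Put $\nu=(1+\rho)/2$. Feed each class to its own stable single server, with server speeds summing to $\nu n$. Let $W'$ be the total work in these queues. Changing $n$ only rescales time, so $\langle W'\rangle=O(1)$.

Let $W$ be the total work under GLAM, and let $\mathcal O$ denote overload. For $K>0$, the process $U=(W-W'-Kn)^+$ is Lipschitz and starts at $0$. Where it is positive, $U'\le n(\nu-1_{\mathcal O})$. Integrating $UU'$ gives $\int U1_{\mathcal O}\le\nu\int U$, and hence
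$$(1-\nu)\int U\le\int U1_{\mathcal O^c}.$$
Outside overload, $U\le\sum_j(r_j-K)^+$, where $r_j$ is the remaining size of job $j$, and every speed is at least $1$. So a job of size $X$ contributes at most $((X-K)^+)^2/2$ to the last integral. Therefore
$$\langle(W/n-K)^+\rangle\le\epsilon(K)+O(1/n),\qquad\text{where }\epsilon(K)\to0\text{ as }K\to\infty.$$

Let $a_j$ be the arrival time of job $j$. The process $W/n$ falls at rate at most $1$. The time until the next arrival of the same class is independent of $W(a_j)$, and its minimum with $1$ has mean at least a constant times $1/n$. So the average of $(W(a_j)/n-K-1)^+$ over jobs is $O(\epsilon(K)+1/n)$.

Let $M_j$ be the supremum over $t\ge0$ of the work arriving in $(a_j,a_j+t]$ minus $\nu nt$. The waiting-time fact gives $\mathbf EM_j=O(1)$. Job $j$ spends at most $X_j$ time outside overload, so its response time $T_j$ satisfies
$$n(T_j-X_j)\le W(a_j)+\nu nT_j+M_j.$$
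Consequently, the average of $(T_j-H)^+$ over jobs is at most $\epsilon'(H)+o(1)$, where $\epsilon'(H)\to0$ as $H\to\infty$.

Finally, $(N-n)^+$ is at most $1_{\mathcal O}$ times the number of arrivals in the last $H$ time units, plus the number of jobs older than $H$. The first term has time average $o(n)$, by the hypothesis and the law of large numbers in $L^1$. The second has time average at most $\lambda n(\epsilon'(H)+o(1))$. Letting $H\to\infty$ completes the proof. ∎
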